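# Hyperpriors that place the marginal posterior mode at the ABIC estimate in linear fully Bayesian inversions

Claude

*Autonomous unpublished manuscript*

## SUMMARY

In a fully Bayesian inversion, one may integrate out the variance hyperparameters and maximise the remaining posterior of the model parameters. With the usual hyperpriors this estimate underfits or overfits on fine grids, whereas Akaike's Bayesian information criterion (ABIC) behaves well. We ask whether another hyperprior, chosen before the data are seen, can make the two estimates equal. We prove that one can, exactly and at every finite size. The result holds for linear Gaussian problems with any number $K$ of unknown variances and non-overlapping prior constraints. It covers all data for which the marginal likelihood is bounded, and it allows improper hyperpriors.

These hyperpriors carry an index $\kappa$, the factor by which they understate the variances. For one data set and one prior, each $\kappa>0$ is realised by exactly one hyperprior, which we express through the mean of a Dirichlet process. For general $K$, each $\kappa\ge CK^5$ is realised, whatever the kernels. For $K\ge3$, each $\kappa<cK$ is impossible in some problem. Here $c$ and $C$ are absolute constants. Overlapping priors can rule out every index. Finally, for one data set and one prior whose rank greatly exceeds the number of data, no hyperprior makes both the peak and the posterior mass follow the ABIC hyperparameters.

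## 1 INTRODUCTION

A regularised inversion needs weights for its data and its prior constraints. In Bayesian terms these weights are variance hyperparameters. ABIC selects them by maximising the marginal likelihood, and then solves a least-squares problem for the model parameters (Akaike 1980; Yabuki & Matsu'ura 1992). A fully Bayesian analysis assigns them a hyperprior and can integrate them out (Fukuda & Johnson 2008).

Sato et al. (2022) compared these reductions of the joint posterior. For power-law hyperpriors with fixed exponents, they showed that the maximum of the marginal posterior of the model parameters (the MMPM) is asymptotically the joint maximum a posteriori (MAP) estimate. They found that this estimate degenerates as the grid is refined, and concluded that the two-stage inference of ABIC is the appropriate reduction. MacKay (1999) reached a similar verdict on optimising versus integrating out hyperparameters. Dunlop et al. (2020) studied the consistency of the corresponding hyperparameter estimates.

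Such comparisons fix a hyperprior and examine the resulting estimate. We reverse the order: *is there a hyperprior, independent of the data, whose MMPM is the ABIC estimate?* If there is, then ABIC is itself a one-stage fully Bayesian estimate, and the failure of the MMPM cannot be attributed to the reduction alone.

The closest earlier result comes from sparse Bayesian learning. Wipf & Nagarajan (2008) and Wipf et al. (2011) wrote the marginal-likelihood estimate as the minimiser of a penalised misfit (see also Wipf & Wu 2012). Their penalty is a minimum over the hyperparameters, so their identity makes ABIC a *joint* mode. We use it in §2.3. A *marginal* mode requires that the same function be an integral over the hyperparameters against a non-negative measure. The first representation amounts to concavity, and the second to the much stronger property of complete monotonicity (Palmer et al. 2006). To our knowledge, the second has not been examined for this penalty.

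A related positivity problem, for negative powers of polynomials, was posed by Scott & Sokal (2014) and treated for general hyperbolic polynomials by Wei (2026). Those results do not cover our function, which is a Legendre-type transform of a determinant and generally has square-root singularities.

First, we reduce the question to the positivity of an inverse Laplace transform. Second, we construct the hyperprior, in closed form for two hyperparameters and by a contour integral for any number. Third, we establish three limits on what a hyperprior can achieve. The longer proofs are in the appendices.

## 2 FRAMEWORK

We set out the inverse problem, define what it means for a hyperprior to reproduce ABIC, and identify the marginal posterior that it should produce. The letters $c$ and $C$ denote constants that may change between occurrences. Inequalities between vectors are componentwise.

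### 2.1 Linear inversion with several unknown variances

We divide the equations for the model parameters $\mathbf a\in\mathbb R^M$ into $K\ge2$ groups:

$$\mathbf d_k=\mathbf H_k\mathbf a+\mathbf e_k,\qquad \mathbf e_k\sim\mathcal N(\mathbf 0,\theta_k\mathbf I),\qquad k=1,\dots,K. \tag{1}$$

Group $k$ has $N_k$ rows and an unknown variance $\theta_k$. It is either a data set or a prior constraint, and $\mathbf d_k=\mathbf 0$ in the latter case. With the cost functions $U_k(\mathbf a)=|\mathbf d_k-\mathbf H_k\mathbf a|^2/2$, we have

$$P(\mathbf a,\mathbf d|\boldsymbol\theta)\propto\prod_k\theta_k^{-N_k/2}e^{-U_k(\mathbf a)/\theta_k}. \tag{2}$$

We make three assumptions.

1. The matrix obtained by stacking the $\mathbf H_k$ has rank $M$, and $n:=\sum_kN_k-M\ge1$.
2. The priors do not overlap: the rows of all prior groups, taken together, are linearly independent. This makes the normalisation in eq. (2) correct.
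3. Every hyperparameter affects the marginal likelihood, that is, the matrices $\mathbf A_k$ below are non-zero.

Let the $n$ columns of $\mathbf Z$ be an orthonormal basis of the left null space of the stacked matrix. Let $\mathbf Z_k$ consist of the rows of $\mathbf Z$ in group $k$, and put

$$\mathbf A_k=\mathbf Z_k^{\rm T}\mathbf Z_k,\qquad \boldsymbol\Sigma(\boldsymbol\theta)=\sum_k\theta_k\mathbf A_k .$$

Then $\sum_k\mathbf A_k=\mathbf I$. Let $\mathbf a_*(\boldsymbol\theta)$ minimise $\sum_kU_k/\theta_k$. The marginal likelihood takes the standard form (Harville 1974)

$$P(\mathbf d|\boldsymbol\theta)\propto\mathcal N(\mathbf Z^{\rm T}\mathbf d;\mathbf 0,\boldsymbol\Sigma)\propto(\det\boldsymbol\Sigma)^{-1/2}\exp\Big[-\sum_kU_k(\mathbf a_*)/\theta_k\Big]. \tag{3}$$

If $\hat{\boldsymbol\theta}>0$ maximises eq. (3), then $\mathbf a_*(\hat{\boldsymbol\theta})$ is an *ABIC estimate*. To include optima at which a variance vanishes, we give this name to every limit of $\mathbf a_*(\boldsymbol\theta)$ along a sequence on which $P(\mathbf d|\boldsymbol\theta)$ tends to its supremum.

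The *basic problem* is that of Sato et al. (2022), with one data set of size $N$ and one prior of rank $P$. We then write $(\theta_1,\theta_2)=(\sigma^2,\rho^2)$, $(U_1,U_2)=(U,V)$ and $\alpha^2=\sigma^2/\rho^2$. Here $n=N+P-M$.

### 2.2 The matching problem

Let $b_k=1/\theta_k$. For a hyperprior $\Pi$, put $\mu=\prod_kb_k^{N_k/2}\,\Pi$. The marginal posterior of the model parameters is

$$P(\mathbf a|\mathbf d)\propto F(\mathbf U(\mathbf a)),\qquad F(\mathbf u)=\int e^{-\mathbf b\cdot\mathbf u}\mu(d\mathbf b). \tag{4}$$

We admit every non-zero, non-negative measure $\Pi$ on $(0,\infty)^K$ for which $F(\mathbf u)$ is finite when $\mathbf u>0$. It may be improper and may depend on the $\mathbf H_k$, but it may not depend on the data.

Extending a notion of Sato et al. (2022), we define the *virtual hyperparameters* at a point with $\mathbf U(\mathbf a)>0$ by

$$1/\check\theta_k=-\partial_k\ln F(\mathbf U(\mathbf a)). \tag{5}$$

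This is the posterior mean of $1/\theta_k$ given $\mathbf a$. Such a point is stationary for $P(\mathbf a|\mathbf d)$ exactly when $\mathbf a=\mathbf a_*(\check{\boldsymbol\theta})$. Since $\mathbf a_*$ depends only on the ratios of the variances, one common factor remains free.

**Definition.** A hyperprior *matches ABIC with index* $\kappa>0$ if, for all data and every maximiser $\hat{\boldsymbol\theta}>0$ of eq. (3), the virtual hyperparameters at $\mathbf a_*(\hat{\boldsymbol\theta})$ equal $\hat{\boldsymbol\theta}/\kappa$.

Index one thus reproduces the ABIC variances as well as the ABIC model.

### 2.3 The required marginal posterior

Following Wipf & Nagarajan (2008), we introduce

$$\phi(\mathbf u)=\inf_{\boldsymbol\theta>0}\Big[\sum_k\frac{u_k}{\theta_k}+\frac12\ln\det\boldsymbol\Sigma(\boldsymbol\theta)\Big]. \tag{6}$$

This function is non-decreasing and satisfies $\phi(s\mathbf u)=\phi(\mathbf u)+(n/2)\ln s$.

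By the Cauchy–Binet formula, $\det\boldsymbol\Sigma$ is a polynomial with non-negative coefficients. For $\mathbf u>0$, the bracket in eq. (6) therefore has a positive-definite Hessian in the variables $\ln\theta_k$. It is also coercive, because

$$\det\boldsymbol\Sigma\ge c\,\theta_{\min}^{n-1}\theta_{\max}. \tag{7}$$

Its minimiser $\boldsymbol\theta(\mathbf u)$ is thus the unique solution of

$$u_k=\psi_k(\boldsymbol\theta):=\tfrac12\theta_k^2w_k(\boldsymbol\theta),\qquad w_k:=\mathrm{Tr}(\boldsymbol\Sigma^{-1}\mathbf A_k). \tag{8}$$

Hence $\boldsymbol\psi$ is a diffeomorphism of $(0,\infty)^K$, homogeneous of degree one, and

$$\partial_k\phi=1/\theta_k(\mathbf u),\qquad 2\phi(\mathbf u)=n+\ln\det\boldsymbol\Sigma(\boldsymbol\theta(\mathbf u)). \tag{9}$$

We seek a hyperprior with

$$F(\mathbf u)=c\,e^{-\kappa\phi(\mathbf u)}\qquad(\mathbf u>0). \tag{10}$$

**Proposition 1.** *A hyperprior satisfying eq. (10) matches ABIC with index $\kappa$. Suppose also that $P(\mathbf d|\boldsymbol\theta)$ is bounded in $\boldsymbol\theta$, as it is for almost all data. Then:*

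*(i) The global maximisers of $P(\mathbf a|\mathbf d)$ are exactly the ABIC estimates.*

*(ii) If $\hat{\boldsymbol\theta}>0$ is a non-degenerate maximiser of eq. (3), the inverse Hessian of $-\ln P(\mathbf a|\mathbf d)$ at $\mathbf a_*(\hat{\boldsymbol\theta})$ is*

$$\frac1\kappa\Big[\Big(\sum_k\mathbf H_k^{\rm T}\mathbf H_k/\hat\theta_k\Big)^{-1}+\frac{\partial\mathbf a_*}{\partial\boldsymbol\theta^{\rm T}}\,\mathbf C_\theta\,\frac{\partial\mathbf a_*^{\rm T}}{\partial\boldsymbol\theta}\Big], \tag{11}$$

*where $\mathbf C_\theta$ is the inverse Hessian of $-\ln P(\mathbf d|\boldsymbol\theta)$ at $\hat{\boldsymbol\theta}$.*

*(iii) The posterior is proper if $\kappa>M$, and improper if $\kappa n\le M$.*

*Conversely, if every $\boldsymbol\theta>0$ maximises eq. (3) for some data, then every hyperprior that matches with index $\kappa$ satisfies eq. (10).*

The proof is in Appendix A. The bracket in eq. (11) is the ABIC covariance with the usual correction for hyperparameter uncertainty (Kass & Steffey 1989; Sato et al. 2022, Supplement 1).

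It remains to decide whether $e^{-\kappa\phi}$, defined as a supremum of exponentials, is also a non-negative mixture of them.

## 3 CONSTRUCTION OF MATCHING HYPERPRIORS

### 3.1 One data set and one prior

In the basic problem, assumption 2 makes $\mathbf A_1$ invertible. Let $\lambda_1,\dots,\lambda_n\ge0$ be the eigenvalues of $\mathbf A_1^{-1}\mathbf A_2$. The effective number of parameters is

$$\gamma(\alpha^2)=\sum_i\frac{\lambda_i}{\lambda_i+\alpha^2}.$$

For $x>0$, let $\alpha^2(x)$ be the unique positive root of

$$x=\alpha^2\,[\,n/\gamma(\alpha^2)-1\,]. \tag{12}$$

**Theorem 1.** *In the basic problem, there is a probability measure $\nu$ on $[0,\infty)$ such that*

$$\frac1{x+\alpha^2(x)}=\int\frac{\nu(dt)}{x+t}\qquad(x>0). \tag{13}$$

*For any $\kappa>0$, let $D$ be a Dirichlet process with parameter measure $(\kappa n/2)\nu$, and let $\mathcal L_\kappa$ be the law of $\int t\,D(dt)$. Then*

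$$\Pi_\kappa(d\sigma^2,d\alpha^2)=(\sigma^2)^{(N+P-\kappa n)/2}\,\frac{d\sigma^2}{\sigma^2}\;(\alpha^2)^{-P/2}\,\mathcal L_\kappa(d\alpha^2) \tag{14}$$

*satisfies eq. (10). Up to a constant factor, it is the only hyperprior that matches ABIC with index $\kappa$.*

*Moreover, let $\Pi$ be the product of a power law in $\sigma^2$ and an arbitrary measure in $\alpha^2$. If every ABIC estimate with $\hat{\boldsymbol\theta}>0$ is a stationary point of $P(\mathbf a|\mathbf d)$, then $\Pi$ is proportional to some $\Pi_\kappa$.*

The proof is in Appendix B. Two indices are of particular interest.

For $\kappa=1$, the peak reproduces the ABIC model, the ABIC variances and the corrected covariance. By Proposition 1(iii), however, the posterior is then improper whenever $M\ge n$.

For $\kappa=(N+P)/n$, the scale $\sigma^2$ has its usual logarithmically uniform prior. Changing only the prior of $\alpha^2$ is therefore enough to move the MMPM onto ABIC. If $\mathbf H_1$ has full row rank, this posterior is proper for almost all data. Indeed, both $\mathbf A_k$ are then invertible, so $\det\boldsymbol\Sigma\ge c\theta_{\max}^n$ and $F\le C(U+V)^{-(n+M)/2}$.

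### 3.2 Any number of hyperparameters

Joint inversions require more than two variances, and their matrices $\mathbf A_k$ need not commute. We then invert the Laplace transform directly, using $\boldsymbol\theta$ as the integration variable. Define

$$m(\mathbf b)=\frac1{(2\pi)^K}\int_{\mathbb R^K}e^{\mathbf b\cdot\boldsymbol\psi(\boldsymbol\theta)}\,[\det\boldsymbol\Sigma(\boldsymbol\theta)]^{-\kappa/2}\det\boldsymbol\psi'(\boldsymbol\theta)\,d\boldsymbol\eta,\qquad\theta_k=\frac{\kappa}{b_k}+i\eta_k, \tag{15}$$

where $\boldsymbol\psi'$ is the Jacobian matrix of $\boldsymbol\psi$.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for every problem of §2.1 and every $\kappa\ge CK^5$. The integral (15) converges absolutely, and $m(\mathbf b)>0$ for all $\mathbf b>0$. The hyperprior*

$$\Pi_\kappa(d\mathbf b)=m(\mathbf b)\prod_kb_k^{-N_k/2}\,d\mathbf b$$

*satisfies eq. (10). In particular, its MMPM estimates are exactly the ABIC estimates whenever the marginal likelihood is bounded.*

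The proof is in Appendix C. The threshold does not depend on the kernels, the number of data or the number of model parameters. Taking also $\kappa>M$ gives a proper posterior.

The main difficulty is uniformity in $\mathbf b$. A saddle-point expansion gives positivity at a fixed $\mathbf b$ for large $\kappa$. For fixed $\kappa$, however, a group can have arbitrarily few effective degrees of freedom, and the integrand then has large cancelling parts. We remove these by a parity argument.

Theorem 2 includes sparse Bayesian learning with an unknown noise level, where each model parameter has its own variance and $K=M+1$. For almost all data, its global solutions are therefore the marginal modes of a proper hierarchical posterior.

## 4 LIMITS OF MATCHING

We now show that the restrictions on the index and on overlap cannot be dropped. We then turn from the peak of the posterior to its mass.

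### 4.1 Small indices

**Theorem 3.** *There is an absolute constant $c>0$ such that, for every $K\ge3$ and every $0<\kappa<cK$, some problem of §2.1 with $K$ groups has no hyperprior that matches ABIC with index $\kappa$.*

The proof is in Appendix D. The freedom to choose any index is thus lost at three hyperparameters. With sufficiently many, there are problems in which the ABIC model can be reproduced but the ABIC variances cannot be reproduced with it.

### 4.2 Overlapping priors

When two constraints act on the same parameters, their prior must be normalised jointly (Fukahata et al. 2004). Consider one data set of size $N$ with $\mathbf H_1\ne\mathbf 0$, and a prior with precision matrix $\mathbf G=b_2\mathbf G_2+b_3\mathbf G_3$. Let $\mathbf G_2$ and $\mathbf G_3$ be positive definite, and put $U_k=\mathbf a^{\rm T}\mathbf G_k\mathbf a/2$ for $k=2,3$. Equation (4) holds with $\mu=b_1^{N/2}(\det\mathbf G)^{1/2}\Pi$, and the definition of matching carries over.

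**Proposition 2.** *Suppose that, as the data vary, the maximisers of the marginal likelihood cover a non-empty open subset of $(0,\infty)^3$. Then no hyperprior matches ABIC, with any index.*

*Proof.* At a maximiser, $\mathbf U(\mathbf a_*)=\nabla\Psi(\mathbf b)$, where

$$2\Psi=N\ln b_1+\ln\det\mathbf G-\ln\det(b_1\mathbf H_1^{\rm T}\mathbf H_1+\mathbf G).$$

The gradient is analytic on $\{b_1,b_2>0,\ b_3\ge0\}$, and its components are strictly positive there. For $k=1$, this holds because the data resolution matrix has all its eigenvalues below one. For $k=2,3$, it holds because the prior covariance minus the posterior covariance is positive semidefinite and non-zero.

Matching gives $-(\nabla\ln F)(\nabla\Psi(\mathbf b))=\kappa\mathbf b$ on an open set. By analyticity, this holds for all $\mathbf b>0$. As $b_3\to0$, the third component of the left side has a positive limit, while that of the right side tends to zero. ∎

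The hypothesis holds, for example, when $\mathbf H_1=\mathbf G_2=\mathbf I$, which describes denoising with both damping and smoothing. The data covariance is then diagonal in the eigenbasis of $\mathbf G_3$. Any $\mathbf b>0$ is a maximiser for data whose squared components equal the corresponding variances.

### 4.3 The peak and the posterior mass

Sato et al. (2022) observed that, under their hyperpriors, the posterior mass follows ABIC while the peak does not. We ask whether some hyperprior makes both follow it. Write

$$\chi^2(\mathbf d,\boldsymbol\theta)=2\min_{\mathbf a}\sum_kU_k/\theta_k .$$

This is non-increasing in $\boldsymbol\theta$ and equals $n$ at any maximiser $\hat{\boldsymbol\theta}>0$.

**Theorem 4.** *Consider the basic problem with an arbitrary hyperprior. Suppose that $P(\mathbf a|\mathbf d')$ has a stationary point with $U,V>0$ and virtual hyperparameters $\check{\boldsymbol\theta}=(\check\sigma^2,\check\rho^2)$. For $0<r<1<L$, let*

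$$\Omega=\{\,1/L\le\sigma^2/\check\sigma^2\le L,\quad 1/L\le\rho^2/\check\rho^2\le r\,\}.$$

*Then, for all data $\mathbf d$ with a proper posterior,*

$$P(\boldsymbol\theta\in\Omega|\mathbf d)\le r^{P/2}L^N\exp\tfrac12\big[\chi^2(\mathbf d,\check{\boldsymbol\theta})+L\chi^2(\mathbf d',\check{\boldsymbol\theta})\big]. \tag{16}$$

*Proof.* Let $\mathbf u$ be the cost vector at the stationary point. The probability measure $\mu_u=e^{-\mathbf b\cdot\mathbf u}\mu/F(\mathbf u)$ has mean $\check{\mathbf b}$, where $\check b_k=1/\check\theta_k$. Stationarity gives $2\check{\mathbf b}\cdot\mathbf u=\chi^2(\mathbf d',\check{\boldsymbol\theta})$. With the costs $\mathbf U$ of the data $\mathbf d$, put

$$R(\mathbf b)=\int e^{\mathbf b\cdot[\mathbf u-\mathbf U(\mathbf a)]}d\mathbf a\;\propto\;e^{\mathbf b\cdot\mathbf u}(\sigma^2)^{N/2}(\rho^2)^{P/2}P(\mathbf d|\boldsymbol\theta).$$

The posterior of $\mathbf b$ given $\mathbf d$ is $R\mu_u/\int R\,d\mu_u$. Since $R$ is convex, Jensen's inequality gives $\int R\,d\mu_u\ge R(\check{\mathbf b})$. Hence $P(\boldsymbol\theta\in\Omega|\mathbf d)\le\sup_\Omega R/R(\check{\mathbf b})$.

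On $\Omega$ we have $\mathbf b\le L\check{\mathbf b}$, so eq. (3) gives

$$P(\mathbf d|\boldsymbol\theta)/P(\mathbf d|\check{\boldsymbol\theta})\le L^{n/2}e^{\chi^2(\mathbf d,\check{\boldsymbol\theta})/2}.$$

Bounding the other factors of $R$ directly and using $n\le N$ proves eq. (16). ∎

For example, let ABIC select $(\sigma^2,\rho^2)$ for $\mathbf d$ and $(\sigma^2,4\rho^2)$ for $\mathbf d'$. Suppose that the peak for $\mathbf d'$ has the ABIC hyperparameters. Take $r=1/2$ and $L=8$. The posterior for $\mathbf d$, if proper, then has probability at most

$$2^{-P/2}e^{7N} \tag{17}$$

of lying within a factor of two of its own ABIC hyperparameters. For a fixed number of data this vanishes exponentially under grid refinement, even if the hyperprior is redesigned for each grid.

## 5 DISCUSSION AND CONCLUSIONS

We have shown that, in a linear Gaussian inversion with non-overlapping priors, optimising the hyperparameters gives the same model as integrating them out under a suitable hyperprior. Table 1 collects the results.

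**Table 1.** Existence of hyperpriors that match ABIC.

| Problem | Attainable indices | Obstruction |
|---|---|---|
| One data set, one prior | every $\kappa>0$, uniquely | none |
| $K\ge3$ groups, no overlap | every $\kappa\ge CK^5$ | each $\kappa<cK$ fails in some problem |
| Overlapping priors, as in Proposition 2 | none | every index fails |

These results separate two parts of the pathology reported by Sato et al. (2022). The poor location of the MMPM is a property of the customary hyperpriors and can be removed exactly. The disagreement between peak and mass is a property of the model: when $P\gg N$, no hyperprior puts both at the ABIC hyperparameters for all data. Their preference for the two-stage inference thereby gains a justification that does not depend on the hyperprior. For the same reason, $\Pi_\kappa$ gives an exact interpretation of ABIC but should not be used to compute posterior intervals on fine grids.

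Two quantitative questions remain open. We have located the universal threshold for the index only between $cK$ and $CK^5$. We also do not know the smallest $K$ at which index one can fail.

## REFERENCES

Akaike, H., 1980. Likelihood and the Bayes procedure, in *Bayesian Statistics*, pp. 143–166, Valencia University Press.

Cifarelli, D.M. & Regazzini, E., 1990. Distribution functions of means of a Dirichlet process, *Ann. Statist.*, **18**, 429–442.

Dunlop, M.M., Helin, T. & Stuart, A.M., 2020. Hyperparameter estimation in Bayesian MAP estimation: parameterizations and consistency, arXiv:1905.04365.

Fukahata, Y., Nishitani, A. & Matsu'ura, M., 2004. Geodetic data inversion using ABIC to estimate slip history during one earthquake cycle with viscoelastic slip-response functions, *Geophys. J. Int.*, **156**, 140–153.

Fukuda, J. & Johnson, K.M., 2008. A fully Bayesian inversion for spatial distribution of fault slip with objective smoothing, *Bull. seism. Soc. Am.*, **98**, 1128–1146.

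Good, I.J., 1960. Generalizations to several variables of Lagrange's expansion, with applications to stochastic processes, *Proc. Camb. Phil. Soc.*, **56**, 367–380.

Harville, D.A., 1974. Bayesian inference for variance components using only error contrasts, *Biometrika*, **61**, 383–385.

Kass, R.E. & Steffey, D., 1989. Approximate Bayesian inference in conditionally independent hierarchical models, *J. Am. Stat. Assoc.*, **84**, 717–726.

Lijoi, A. & Regazzini, E., 2004. Means of a Dirichlet process and multiple hypergeometric functions, *Ann. Probab.*, **32**, 1469–1495.

MacKay, D.J.C., 1999. Comparison of approximate methods for handling hyperparameters, *Neural Comput.*, **11**, 1035–1068.

Palmer, J.A., Kreutz-Delgado, K., Wipf, D.P. & Rao, B.D., 2006. Variational EM algorithms for non-Gaussian latent variable models, *Adv. Neural Inf. Process. Syst.*, **18**.

Sato, D., Fukahata, Y. & Nozue, Y., 2022. Appropriate reduction of the posterior distribution in fully Bayesian inversions, arXiv:2205.07559.

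Schilling, R.L., Song, R. & Vondraček, Z., 2012. *Bernstein Functions*, 2nd edn, de Gruyter.

Scott, A.D. & Sokal, A.D., 2014. Complete monotonicity for inverse powers of some combinatorially defined polynomials, *Acta Math.*, **213**, 323–392.

Wei, D., 2026. Riesz kernels of hyperbolic polynomials: positivity, admissible exponents and Jordan rigidity, arXiv:2609.31592.

Wipf, D. & Nagarajan, S., 2008. A new view of automatic relevance determination, *Adv. Neural Inf. Process. Syst.*, **20**.

Wipf, D., Rao, B.D. & Nagarajan, S., 2011. Latent variable Bayesian models for promoting sparsity, *IEEE Trans. Inf. Theory*, **57**, 6236–6255.

Wipf, D. & Wu, Y., 2012. Dual-space analysis of the sparse linear model, arXiv:1207.2422.

Yabuki, T. & Matsu'ura, M., 1992. Geodetic data inversion using a Bayesian information criterion for spatial distribution of fault slip, *Geophys. J. Int.*, **109**, 363–375.

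## APPENDIX A: PEAKS OF THE REQUIRED MARGINAL POSTERIOR

We prove Proposition 1. Put

$$J(\mathbf a,\boldsymbol\theta)=\sum_kU_k(\mathbf a)/\theta_k+\tfrac12\ln\det\boldsymbol\Sigma(\boldsymbol\theta),\qquad J_*=\inf J .$$

Minimising over $\mathbf a$ gives $-\ln P(\mathbf d|\boldsymbol\theta)$ up to a constant. Taking the infimum over $\boldsymbol\theta$ gives $\phi(\mathbf U(\mathbf a))$.

**Matching.** At a maximiser $\hat{\boldsymbol\theta}>0$, stationarity of $J$ gives $\mathbf U(\mathbf a_*)=\boldsymbol\psi(\hat{\boldsymbol\theta})>0$. By eq. (9), matching means that $\nabla\ln F=-\kappa\nabla\phi$ at all such points. This proves the first assertion. It also proves the converse, since $\boldsymbol\psi$ is onto.

Equation (10) extends to $\mathbf u\ge0$, because both sides are monotone limits of their values at $\mathbf u+\varepsilon\mathbf 1$ as $\varepsilon\downarrow0$.

**A lower bound on $J$.** Call an index set $I$ singular if $\sum_{k\in I}\mathbf A_k$ is singular. Consider the condition

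$$\sum_{k\notin I}U_k\ \text{ has no zero, for every singular }I. \tag{A1}$$

If it fails at some $\mathbf a$, then letting $\theta_k\to0$ for $k\notin I$ gives $J_*=-\infty$.

If it holds, each of these quadratic functions has a positive minimum. There is then a $\delta>0$ such that $I(\mathbf a)=\{k:U_k(\mathbf a)\ge\delta\}$ is never singular. Let $\theta_-=\min_{k\in I(\mathbf a)}\theta_k$. We have $\det\boldsymbol\Sigma\ge c\,\theta_-^{n-1}\theta_{\max}$, and $\delta/\theta_-+(n-1)\ln\theta_-$ is bounded below. Therefore

$$J\ge\frac{\max_kU_k}{2\theta_{\max}}+\frac12\ln\theta_{\max}-C\ge\frac12\ln(1+|\mathbf a|^2)-C'. \tag{A2}$$

So condition (A1) is equivalent to boundedness of the marginal likelihood.

A singular $I$ gives a linear dependence among the rows of the groups outside $I$. By assumption 2, this dependence involves a data set. Failure of (A1) therefore confines the data to finitely many proper subspaces.

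**Part (i).** Suppose that $\mathbf a_j\to\hat{\mathbf a}$ and $J(\mathbf a_j,\boldsymbol\theta_j)\to J_*$. For each $\varepsilon\in(0,1)$, we eventually have $\mathbf U(\mathbf a_j)\ge(1-\varepsilon)\mathbf U(\hat{\mathbf a})$. Hence $J_*\ge\phi(\mathbf U(\hat{\mathbf a}))+(n/2)\ln(1-\varepsilon)$, and $\hat{\mathbf a}$ is a global mode.

Conversely, let $\hat{\mathbf a}$ be a global mode, and choose $\boldsymbol\theta_j$ with $J(\hat{\mathbf a},\boldsymbol\theta_j)\to J_*$. By eq. (A2), the $\boldsymbol\theta_j$ are bounded. Thus

$$c\,|\hat{\mathbf a}-\mathbf a_*(\boldsymbol\theta_j)|^2\le J(\hat{\mathbf a},\boldsymbol\theta_j)-J(\mathbf a_*(\boldsymbol\theta_j),\boldsymbol\theta_j)\to0,$$

and $\hat{\mathbf a}$ is an ABIC estimate.

**Part (ii).** The Hessian of $J$ at $(\mathbf a_*,\hat{\boldsymbol\theta})$ is positive definite. The two Schur-complement formulae for the $\mathbf a\mathbf a$ block of its inverse give, respectively, the inverse Hessian of $\phi(\mathbf U(\mathbf a))$ and the bracket in eq. (11).

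**Part (iii).** Equation (A2) gives $F(\mathbf U(\mathbf a))\le C(1+|\mathbf a|)^{-\kappa}$. Taking every $\theta_k=1+|\mathbf a|^2$ in eq. (6) gives $F(\mathbf U(\mathbf a))\ge c(1+|\mathbf a|)^{-\kappa n}$. ∎

## APPENDIX B: THE HYPERPRIOR FOR THE BASIC PROBLEM

We prove Theorem 1 using two known results.

The first concerns complete Bernstein functions (Schilling et al. 2012, chapters 6 and 7). These are the non-negative functions on $(0,\infty)$ that extend holomorphically to $\mathbb C\setminus(-\infty,0]$ with non-negative imaginary part in the upper half-plane. They are non-decreasing. The class is closed under sums, composition, geometric means, pointwise limits and, for $f\ne0$, the map $f\mapsto x/f(x)$. For such a non-zero $f$,

$$1/f(x)=c_0+\int_{[0,\infty)}\frac{\nu(dt)}{x+t}$$

with $c_0\ge0$ and a non-negative measure $\nu$.

The second concerns Dirichlet means (Cifarelli & Regazzini 1990; Lijoi & Regazzini 2004). Let $\nu$ be a probability measure on $[0,\infty)$ with $\int\ln(1+t)\,\nu(dt)<\infty$, and let $\tau>0$. The mean $X$ of a Dirichlet process with parameter $\tau\nu$ is almost surely finite, and for $U,V>0$,

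$$\mathbb E\,(U+XV)^{-\tau}=\exp\Big[-\tau\int\ln(U+tV)\,\nu(dt)\Big]. \tag{B1}$$

**The measure $\nu$.** The function $g(s)=n/\gamma(s)-1$ is positive on $(0,\infty)$ and maps the upper half-plane into itself. So $g$ and $f(s)=s/g(s)$ are complete Bernstein functions. Equation (12), with $s=\alpha^2$, is equivalent to $s=\sqrt{xf(s)}$.

Since $f$ and $s/f$ are both non-decreasing, $0\le d\ln f/d\ln s\le1$. The iteration

$$s_0(x)=1,\qquad s_{j+1}(x)=\sqrt{x\,f(s_j(x))}$$

therefore contracts by a factor of $1/2$ in $\ln s$, and converges to $\alpha^2(x)$. Each iterate is a complete Bernstein function. Hence so are $\alpha^2(x)$ and $x+\alpha^2(x)$.

As $g$ grows linearly, $\alpha^2(x)=O(\sqrt x)$ at infinity. This gives eq. (13), with $c_0=0$ and total mass one. It also gives

$$\int\ln(1+t)\,\nu(dt)=\int_1^\infty\Big[\frac1x-\frac1{x+\alpha^2(x)}\Big]dx<\infty .$$

**Existence.** Equation (8) reads $2U=\sigma^2(n-\gamma)$ and $2V=\rho^2\gamma$. Thus $\alpha^2=\alpha^2(U/V)$ and $U+\alpha^2V=n\sigma^2/2$. By eq. (9),

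$$\partial_U\phi(x,1)=\frac{n}{2[x+\alpha^2(x)]}.$$

Integrating eq. (13) and using the scaling of $\phi$, we obtain

$$\phi(U,V)=\frac n2\int\ln(U+tV)\,\nu(dt)+\text{const}.$$

With $\tau=\kappa n/2$, eq. (B1) then yields

$$e^{-\kappa\phi(U,V)}=c\,\mathbb E\int_0^\infty b^{\tau-1}e^{-bU-bXV}\,db .$$

Here $X>0$ almost surely, because $\nu$ is not concentrated at zero. Setting $\sigma^2=1/b$ and $\alpha^2=X$, and dividing the measure by $b^{N/2}(bX)^{P/2}$, gives eq. (14).

**Uniqueness.** Since $\mathbf A_1$ is invertible, $\mathbf Z^{\rm T}\mathbf d$ ranges over $\mathbb R^n$. In a suitable basis, its components are independent with variances $\sigma^2+\rho^2\lambda_i$. Any $\boldsymbol\theta>0$ maximises eq. (3) when the squared components equal these variances. Proposition 1 then forces eq. (10), and a Laplace transform determines its measure.

For the last assertion, the product form of $\Pi$ makes $F$ homogeneous. Its degree is negative, and we write it as $-\kappa n/2$. At an ABIC estimate with $\hat{\boldsymbol\theta}>0$, we have $V>0$ and hence $\nabla V\ne\mathbf 0$. The two stationarity equations

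$$\nabla U+\hat\alpha^2\nabla V=\mathbf 0,\qquad\nabla U+\check\alpha^2\nabla V=\mathbf 0$$

give $\check\alpha^2=\hat\alpha^2$. Euler's relation gives $\sum_kU_k/\check\theta_k=\kappa n/2$, whereas $\sum_kU_k/\hat\theta_k=n/2$. So $\check{\boldsymbol\theta}=\hat{\boldsymbol\theta}/\kappa$, and uniqueness applies. ∎

## APPENDIX C: THE HYPERPRIOR FOR ANY NUMBER OF HYPERPARAMETERS

We prove Theorem 2. Put $q=\kappa/2$ and $h=(\det\boldsymbol\Sigma)^{-q}$. By eq. (9), it suffices to show that $m>0$ and

$$\int_{\mathbf b>0}e^{-\mathbf b\cdot\mathbf u}m(\mathbf b)\,d\mathbf b=h(\boldsymbol\theta(\mathbf u)). \tag{C1}$$

We may assume that $q\ge16K$.

### C1 Complex variances

Let $\boldsymbol\vartheta=\mathrm{Re}\,\boldsymbol\theta>0$, and write $\theta_k=\vartheta_k(1+iy_k)$. Define

$$\mathbf B_k=\vartheta_k\boldsymbol\Sigma(\boldsymbol\vartheta)^{-1/2}\mathbf A_k\boldsymbol\Sigma(\boldsymbol\vartheta)^{-1/2},\quad\gamma_k=\mathrm{Tr}\,\mathbf B_k,\quad\mathbf Y=\sum_ky_k\mathbf B_k,\quad\mathbf R=(\mathbf I+i\mathbf Y)^{-1}.$$

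The $\mathbf B_k$ are positive semidefinite and sum to $\mathbf I$. Hence $0<\gamma_k\le n$ and $\|\mathbf B_k\|\le\min(1,\gamma_k)\le\sqrt{\gamma_k}$.

The matrix $\boldsymbol\Sigma(\boldsymbol\theta)$ has positive-definite real part. So $w_k$, $\psi_k$ and $h$ are holomorphic on $\{\mathrm{Re}\,\boldsymbol\theta>0\}$, where we take the branch of $h$ that is positive at real points.

The ratio $w_k(\boldsymbol\theta)/w_k(\boldsymbol\vartheta)=\mathrm{Tr}(\mathbf R\mathbf B_k)/\gamma_k$ is a convex combination of numbers $1/(1+is)$ with $s$ real. It is therefore a non-zero point $z$ of the disc $|z-\frac12|\le\frac12$. For such a point, $\mathrm{Re}(1/z)\ge1$ and

$$\mathrm{Re}[(1+iy)^2z]\le\tfrac12(1-y^2)+\tfrac12(1+y^2)=1.$$

Consequently,

$$\mathrm{Re}\frac1{w_k(\boldsymbol\theta)}\ge\frac1{w_k(\mathrm{Re}\,\boldsymbol\theta)},\qquad\mathrm{Re}\,\psi_k(\boldsymbol\theta)\le\psi_k(\mathrm{Re}\,\boldsymbol\theta). \tag{C2}$$

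On any closed tube $\{\mathrm{Re}\,\boldsymbol\theta\ge\boldsymbol\vartheta\}$, both $h$ and $\boldsymbol\Sigma^{-1}$ are bounded. There we also have

$$|\det\boldsymbol\psi'|\le C(1+|\boldsymbol\theta|)^{2K},\qquad|w_k|\ge c(1+|\boldsymbol\theta|)^{-2}.$$

The last bound follows from $\mathrm{Re}\,\boldsymbol\Sigma^{-1}=\boldsymbol\Sigma^{-1}(\mathrm{Re}\,\boldsymbol\Sigma)(\boldsymbol\Sigma^{-1})^*$.

### C2 The Laplace transform

We need a half-plane form of the Lagrange–Good formula (Good 1960).

**Lemma.** *Let $f$ and $\mathbf g$ be holomorphic near the tube $\{\mathrm{Re}\,\boldsymbol\theta\ge\boldsymbol\vartheta\}$. Suppose that, on the tube, $|f|\le C\prod_k(1+|\theta_k|)^{-2}$ and $\mathrm{Re}\,g_k\ge\vartheta_k+\delta$ for some $\delta>0$. If $\boldsymbol\theta^*$ is a fixed point of $\mathbf g$ in the tube, then $\det[\mathbf I-\mathbf g'(\boldsymbol\theta^*)]\ne0$ and*

$$\frac1{(2\pi)^K}\int_{\mathbb R^K}\frac{f(\boldsymbol\theta)}{\prod_k[g_k(\boldsymbol\theta)-\theta_k]}\bigg|_{\boldsymbol\theta=\boldsymbol\vartheta+i\boldsymbol\eta}d\boldsymbol\eta=\frac{f(\boldsymbol\theta^*)}{\det[\mathbf I-\mathbf g'(\boldsymbol\theta^*)]}.$$

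*Proof.* First let $\mathbf g$ be bounded. For large $L$, it maps the product of the half-discs $\{\mathrm{Re}\,\theta_k\ge\vartheta_k,\ |\theta_k-\vartheta_k|\le L\}$ into its interior. Integrate $f/\prod_k(\theta_k-g_k)$ over the product of their boundaries.

With the other variables fixed, $\theta_1-g_1$ winds once around zero, by convexity of the half-disc. It thus has one simple zero, which depends holomorphically on the other variables. The remaining denominators do not vanish while their own variables lie on the boundary.

Taking the residue leaves an integral of the same form in $K-1$ variables, with the extra factor $1/(1-\partial_1g_1)$. Induction and the Schur determinant formula give the right-hand side. The arcs contribute nothing as $L\to\infty$.

For general $\mathbf g$, apply this result to

$$g_k^\tau=\theta_k^*+\frac{g_k-\theta_k^*}{1+\tau(g_k-\theta_k^*)}.$$

For small $\tau>0$, this function is bounded and has real part at least $\vartheta_k+\delta/2$. It has the same value and derivative as $g_k$ at $\boldsymbol\theta^*$. Let $\tau\to0$ by dominated convergence. ∎

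Put $h_\varepsilon=h\prod_k(1+\varepsilon\theta_k)^{-4K-2}$, and define $m_\varepsilon$ by eq. (15) with $h_\varepsilon$ in place of $h$. By eq. (C2) and Cauchy's theorem, the real part of the contour for $m_\varepsilon$ may be moved to any $\boldsymbol\vartheta>0$.

Given $\mathbf u>0$, choose $\boldsymbol\vartheta=\boldsymbol\theta(\mathbf u)/2$. Then $\mathrm{Re}\,\psi_k\le u_k/2$ on the contour, and Fubini's theorem gives

$$\int e^{-\mathbf b\cdot\mathbf u}m_\varepsilon\,d\mathbf b=\frac1{(2\pi)^K}\int\frac{h_\varepsilon\det\boldsymbol\psi'}{\prod_k(u_k-\psi_k)}\,d\boldsymbol\eta .$$

Factorise $u_k-\psi_k=(g_k-\theta_k)r_k$, where

$$g_k=\sqrt{2u_k/w_k},\qquad r_k=w_k(g_k+\theta_k)/2 .$$

At real points, $w_k$ is non-increasing in each variable. Together with eq. (C2) and $\mathrm{Re}\sqrt z\ge\sqrt{\mathrm{Re}\,z}$, this gives

$$\mathrm{Re}\,g_k\ge\sqrt{2u_k/w_k(\boldsymbol\vartheta)}=\sqrt2\,\vartheta_k$$

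throughout the tube. The point $\boldsymbol\theta^*=\boldsymbol\theta(\mathbf u)$ is fixed by $\mathbf g$, and there $\boldsymbol\psi'=\mathrm{diag}(r_k)(\mathbf I-\mathbf g')$. The growth bounds of §C1 allow us to apply the lemma with $f=h_\varepsilon\det\boldsymbol\psi'/\prod_kr_k$. We obtain

$$\int e^{-\mathbf b\cdot\mathbf u}m_\varepsilon(\mathbf b)\,d\mathbf b=h_\varepsilon(\boldsymbol\theta(\mathbf u)). \tag{C3}$$

### C3 Bounds on the integrand

We return to the contour $\vartheta_k=\kappa/b_k$. Put $\mathbf S=\sum_ky_k^2\mathbf B_k$ and $T=\mathrm{Tr}\,\mathbf S$. Then

$$\mathbf b\cdot\boldsymbol\psi=q\,\mathrm{Tr}[(\mathbf I+2i\mathbf Y-\mathbf S)\mathbf R]=qn+q\,\mathrm{Tr}(\mathbf I-\mathbf R-\mathbf S\mathbf R).$$

The Jacobian matrix has entries

$$\partial_k\psi_j=\delta_{jk}\theta_jw_j-\tfrac12\theta_j^2\,\mathrm{Tr}(\boldsymbol\Sigma^{-1}\mathbf A_k\boldsymbol\Sigma^{-1}\mathbf A_j).$$

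Extracting $\theta_j/2$ from each row and transposing, we find

$$m(\mathbf b)=e^{qn}h(\boldsymbol\vartheta)\prod_k\frac{\vartheta_k\gamma_k}{4\pi}\int e^{q\Xi}\det\mathbf M\,\prod_k(1+iy_k)\,d\mathbf y, \tag{C4}$$

where

$$\Xi=\mathrm{Tr}(\ln\mathbf R+\mathbf I-\mathbf R-\mathbf S\mathbf R),\qquad M_{jk}=\gamma_j^{-1}\mathrm{Tr}\{[2\delta_{jk}\mathbf R-(1+iy_k)\mathbf R\mathbf B_k\mathbf R]\mathbf B_j\}.$$

We now *hold $\mathbf S$ fixed* and replace $\mathbf y$ by a new variable $\boldsymbol\zeta$ everywhere else in $\Xi$ and $\mathbf M$. We use the scaled variables

$$\omega=q^{-1/2},\qquad z_k=\sqrt{q\gamma_k}\,y_k,\qquad t=|\mathbf z|,$$

so that $T=\omega^2t^2$.

**Real points.** Let $\boldsymbol\zeta$ be real with $|\zeta_k|\le|y_k|$. Expanding $\sum_k(\zeta_k\mathbf I-\mathbf Y)\mathbf B_k(\zeta_k\mathbf I-\mathbf Y)\succeq0$ shows that $\mathbf Y^2\preceq\mathbf S$. With $T'=\mathrm{Tr}\,\mathbf Y^2\le T$, we obtain

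$$\begin{aligned}-\mathrm{Re}\,\Xi&=\tfrac12\mathrm{Tr}\ln(\mathbf I+\mathbf Y^2)+\mathrm{Tr}[(\mathbf S-\mathbf Y^2)(\mathbf I+\mathbf Y^2)^{-1}]\\&\ge\tfrac12\ln(1+T')+\frac{T-T'}{1+T'}\ge\tfrac12\ln(1+T).\end{aligned} \tag{C5}$$

The scalar function $-\ln(1+is)+is/(1+is)$ has derivative $s/(1+is)^2$. For real $s$, it therefore differs from $s^2/2$ by at most $|s|^3$. Also $|\mathrm{Tr}[\mathbf S(\mathbf R-\mathbf I)]|\le T^{3/2}$. Hence

$$|q\Xi+Q|\le2\omega t^3,\qquad Q(\boldsymbol\zeta):=q(T-T'/2)\le t^2. \tag{C6}$$

The function $Q$ is concave in $\boldsymbol\zeta$.

**Complex points.** Now move each $\zeta_k$ by a complex amount of modulus at most $\delta/(K\gamma_k)$, where

$$\delta=\frac{\omega}{2(1+t+\omega t^2)}.$$

The matrix $\mathbf Y$ changes by at most $\delta\le1/2$ in trace norm. Throughout this polydisc,

$$\|\mathbf R\|\le2,\qquad\|\mathbf I-\mathbf R\|\le2\omega(1+t),\qquad\|\zeta_k\mathbf B_k\|\le\omega(1+t).$$

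We have $d\Xi=i\,\mathrm{Tr}[(\mathbf R^2-\mathbf R+\mathbf R\mathbf S\mathbf R)\,d\mathbf Y]$, and the matrix in parentheses has norm at most $4\omega(1+t+\omega t^2)$. So $q\Xi$ changes by at most $2$.

At $\boldsymbol\zeta=\mathbf 0$, the matrix $\mathbf M$ is $\mathbf M_0=2\mathbf I-\mathbf W$, where $W_{jk}=\mathrm{Tr}(\mathbf B_k\mathbf B_j)/\gamma_j$ is a stochastic matrix. Thus $0<\det\mathbf M_0\le3^K$, and $\mathbf M_0^{-1}$ has row-sum norm at most one. By the three norm bounds above, each entry of $\mathbf M-\mathbf M_0$ has modulus at most $14\omega(1+t)$. Bounding the eigenvalues of $\mathbf M_0^{-1}(\mathbf M-\mathbf M_0)$ by its row-sum norm gives

$$\Big|\frac{\det\mathbf M}{\det\mathbf M_0}-1\Big|\le\Delta-1,\qquad\Delta:=[1+14K\omega(1+t)]^K. \tag{C7}$$

Put $\Gamma(\boldsymbol\zeta)=e^{q\Xi}\det\mathbf M/\det\mathbf M_0$. For any set $I$ of indices, Cauchy's estimate at the real points above gives

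$$\Big|\Big(\prod_{k\in I}\partial_{\zeta_k}\Big)\Gamma(\boldsymbol\zeta)\Big|\le e^2\Delta\,|e^{q\Xi(\boldsymbol\zeta)}|\prod_{k\in I}\frac{K\gamma_k}\delta. \tag{C8}$$

**Removing $\varepsilon$.** Change variables to $\sqrt{\gamma_k}\,y_k$ in eq. (C4), and use eqs (C5) and (C7). Since $q>3K$ and $\gamma_k\le n$, the integral converges absolutely and $m_\varepsilon\to m$ pointwise. With eq. (7), the same bounds give

$$|m_\varepsilon(\mathbf b)|\le Ch(\boldsymbol\vartheta)\prod_k\vartheta_k\le C'|\mathbf b|^{qn-K},$$

where the constants do not depend on $\mathbf b$ or $\varepsilon$. Dominated convergence in eq. (C3) proves eq. (C1).

### C4 Positivity

By eq. (C4), $m(\mathbf b)$ is a positive multiple of

$$\mathcal I=\int\Gamma(\mathbf y)\prod_k(1+iy_k)\,d\mathbf z=\sum_{I\subseteq\{1,\dots,K\}}i^{|I|}\int\Gamma(\mathbf y)\prod_{k\in I}y_k\,d\mathbf z.$$

This number is real, by the symmetry $\mathbf y\to-\mathbf y$.

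In the term for $I$, average the integrand over the sign changes of $y_k$, $k\in I$. These changes leave $\mathbf S$ and $t$ fixed. The average replaces $\Gamma$ by $2^{-|I|}$ times the integral of $(\prod_{k\in I}\partial_{\zeta_k})\Gamma$ over the box

$$\mathcal B_I=\{|\zeta_k|\le|y_k|\ (k\in I),\quad\zeta_k=y_k\ (k\notin I)\},$$

up to sign. By eq. (C8), the averaged integrand has modulus at most

$$e^2\Delta\,\max_{\mathcal B_I}|e^{q\Xi}|\prod_{k\in I}p_k,\qquad p_k=K\gamma_ky_k^2/\delta. \tag{C9}$$

The arithmetic mean of the $p_k$ is $p=T/\delta=2\omega t^2(1+t+\omega t^2)$. It does not involve the $\gamma_k$, which is why the estimates are uniform in $\mathbf b$.

Let $\beta=\omega K^{5/2}$. We can make $\beta$ as small as we wish by choosing the constant in Theorem 2. All implied constants below are absolute.

**The region $t\le8\sqrt K$.** Here $\omega t^3$, $\Delta-1$ and $Kp$ are all $O(\beta)$. By eqs (C6) and (C7), the term $I=\emptyset$ contributes $[1+O(\beta)]\mathcal I_0$, where

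$$\mathcal I_0=\int_{t\le8\sqrt K}e^{-Q(\mathbf y)}d\mathbf z\ge\int_{t\le8\sqrt K}e^{-t^2}d\mathbf z\ge\tfrac{127}{128}\pi^{K/2}.$$

The last step is Markov's inequality.

For $I\ne\emptyset$, concavity of $Q$ bounds $\max_{\mathcal B_I}e^{-Q}$ by the sum of $e^{-Q}$ over the $2^{|I|}$ vertices of the box. Each vertex gives the same integral after a change of signs. These terms therefore total at most

$$O(1)\int_{t\le8\sqrt K}e^{-Q(\mathbf y)}\Big[\prod_k(1+2p_k)-1\Big]d\mathbf z=O(\beta)\,\mathcal I_0,$$

because $\prod_k(1+2p_k)\le(1+2p)^K$.

**The region $t=v\sqrt K$ with $v>8$.** Since $q\ge16K$, eq. (C5) gives

$$|e^{q\Xi}|\le(1+t^2/q)^{-q/2}\le(1+v^2/16)^{-8K}.$$

For small $\beta$, we also have

$$14K\omega(1+t)\le28\beta v\le v^2/16,\qquad p\le6\beta v^4\le(v^2/16)^2.$$

So $\Delta(1+p)^K\le(1+v^2/16)^{3K}$, and the sum of the bounds (C9) over all $I$ is at most $e^2(4/v)^{10K}$. The ball of radius $\sqrt K$ in $\mathbb R^K$ has volume at most $(2\pi e)^{K/2}$. This region therefore contributes at most

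$$e^2(2\pi e)^{K/2}K\int_8^\infty(4/v)^{10K}v^{K-1}dv=\frac{e^2}9\Big(\frac{\sqrt{2e}}{128}\Big)^K\pi^{K/2}<0.02\,\pi^{K/2}.$$

Combining the two regions gives $\mathcal I\ge[0.97-O(\beta)]\pi^{K/2}$. This is positive once the constant in Theorem 2 is large enough. ∎

## APPENDIX D: PROBLEMS WITH NO HYPERPRIOR OF SMALL INDEX

We prove Theorem 3 with two examples. In both, every $\boldsymbol\theta>0$ maximises eq. (3) for some data, so matching forces eq. (10). We use the fact that the mixed differences of order $j$ of a Laplace transform have the sign $(-1)^j$. This property passes to pointwise limits.

### D1 Indices below 1/10

Take $M=2$ and $\mathbf H_1=\mathbf H_2=\mathbf H_3=\mathbf I$, with two data sets and one prior. The data form two independent bivariate samples, with variances $\theta_1+\theta_3$ and $\theta_2+\theta_3$ and covariance $\theta_3$. Data with exactly these sample second moments make $\boldsymbol\theta$ a maximiser.

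Here $\det\boldsymbol\Sigma\propto E^2$, where $E=\theta_1\theta_2+\theta_1\theta_3+\theta_2\theta_3$. Equation (8) becomes $u_k=\theta_k-z$, with $1/z=\sum_k1/\theta_k$. This implies $z^2\le u_1u_2$. As $u_1\to0$, we therefore have

$$\boldsymbol\theta\to(0,u_2,u_3),\qquad\frac{u_1}{\theta_1^2}=\frac{\theta_2+\theta_3}{E}\to\frac1{u_2}+\frac1{u_3}.$$

Since $F\propto E^{-\kappa}$ and $-\partial_1F=\kappa F/\theta_1$,

$$-\sqrt{u_1}\,\partial_1F\to c\,(u_2u_3)^{-\kappa}(1/u_2+1/u_3)^{1/2}=:f(u_2,u_3).$$

The limit must satisfy $\partial_2\partial_3f\ge0$. At $(1,1)$, however,

$$\partial_2\partial_3f/f=(\kappa+\tfrac14)^2-\tfrac18,$$

which is negative for $\kappa<1/10$.

For $K>3$, add one-row data sets with $\mathbf H_k=\mathbf 0$. Each multiplies $F$ by $u_k^{-\kappa/2}$, and the contradiction remains.

### D2 Indices of at least 1/10

Take $M=K-1$, and give each model parameter its own prior variance $\theta_k$, $k\ge2$. Let there be $N$ data. The first observes the sum of the model parameters, and the others observe only noise. Their variances are $\sum_k\theta_k$ and $\theta_1$, respectively. Data whose squares equal these variances make $\boldsymbol\theta$ a maximiser.

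Suppose that a matching hyperprior of index $\kappa\ge1/10$ exists for every $N$. We show that $K=O(\kappa)$.

Put $x=\sum_{k\ge2}\sqrt{u_k}$. For fixed $r=\sum_{k\ge2}\theta_k$, the minimum of $\sum_{k\ge2}u_k/\theta_k$ is $x^2/r$. At $u_1=(N-1)/2$, up to an additive constant,

$$\phi=\min_{\theta_1,r}\Big[\frac{N-1}2\Big(\frac1{\theta_1}+\ln\theta_1-1\Big)+\frac{x^2}r+\frac12\ln(\theta_1+r)\Big].$$

As $N\to\infty$, the first term forces $\theta_1\to1$. The limit is

$$\varphi(x)=\min_r\,[x^2/r+\tfrac12\ln(1+r)],\qquad\varphi'(x)=\sqrt{x^2+2}-x.$$

Let $f=e^{-\kappa\varphi}$. Differentiating $f(\sum_{k\ge2}\sqrt{u_k})$ once in each of $j$ variables shows that $(-1)^jf^{(j)}\ge0$ for $j\le K-1$.

Continue $f$ analytically through zero, and put $g(s)=f(-\sqrt2s)=\sum_jg_js^j$ and $\ell=2\kappa$. Then $g_j\ge0$ for $j\le K-1$, and

$$g'=\ell\,(s+\sqrt{1+s^2})\,g,\qquad g(0)=1. \tag{D1}$$

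Hence $|g|\le e^{3\ell}$ on the unit disc, and $|g_j|\le e^{3\ell}$ for all $j$. Eliminating the square root gives

$$(1+s^2)g''-sg'=\ell g+(1+s^2)(2\ell sg'+\ell^2g).$$

In terms of coefficients,

$$(j+2)(j+1)g_{j+2}+[j(j-2)-\ell(2j+\ell+1)]\,g_j=\ell(2j+\ell-4)\,g_{j-2}.$$

For $100(\ell+1)\le j\le K-3$, the first term is non-negative, so $g_j\le g_{j-2}/32$. As $\ell\ge1/5$, it follows that

$$\sum_{j\le K-3}g_j4^j\le e^{C\ell}. \tag{D2}$$

Equation (D1) also gives $g(s)g(-s)=e^{\ell s^2}$, and therefore

$$g'(s)\,g(-s)\,e^{-\ell s^2}=\ell\,(s+\sqrt{1+s^2}).$$

We may assume that $K\ge7$. Let $j$ be the even one of $K-4$ and $K-5$. By eq. (D2), the coefficient of $s^j$ on the left has modulus at most $Ke^{C\ell}4^{-j}$. On the right, its modulus is $\ell\,\big|\binom{1/2}{j/2}\big|\ge cj^{-3/2}$. Thus $4^K\le CK^{5/2}e^{C\ell}$, which implies $K\le C_1\kappa$ for an absolute constant $C_1$.

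Together with §D1, this proves Theorem 3 with $c=1/C_1$. ∎
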